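# Which Pairwise Losses Provably Elicit a Multi-class Decision Boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

In similarity learning, an embedding is trained so that its inner products predict whether two patterns share a class. A linear classifier is then fitted on top of it. Bao et al. (2022) justified this procedure for two classes and one-dimensional embeddings, and asked what happens with more classes and more flexible similarity models. We answer this question by characterizing the losses for which the procedure is Bayes consistent. The criterion concerns the link, which maps the probability that a pair is similar to its optimal score. A convex loss with an analytic link is consistent if and only if the link is a constant plus a nonzero power series with nonnegative coefficients. For the usual smooth margin losses, this forces the link to be affine. The squared loss is consistent, while the logistic, exponential, and hinge losses are not. The inconsistent losses nevertheless differ greatly. The logistic and hinge losses attain a constant multiple of the Bayes error, uniformly in the number of classes and the class priors. In contrast, every minimizer of the population InfoNCE loss can have linear classification error close to one on a problem whose Bayes error is close to zero.

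## 1 Introduction

Pairwise supervision records whether two patterns belong to the same class. A common way to use it is to fit a score $\langle f(x),f(x')\rangle+b$ with a binary classification loss, and then to train a *linear probe* on the embedding $f$. The logistic, hinge, and squared losses are all used in this way, as is the InfoNCE loss (van den Oord et al., 2018).

With ordinary labels, the choice of loss is well understood. A convex margin loss $\phi$ is consistent exactly when $\phi'(0)<0$ (Bartlett et al., 2006). Bao et al. (2022) connected this theory to pairwise supervision for two classes and the rank-one score $f(x)f(x')$. They left open both richer similarity models and the multi-class case.

The difficulty is that calibration arguments optimize the score one pair at a time, whereas inner products must form a positive semidefinite kernel. When classes overlap, the optimal scores often violate this constraint, however large the embedding dimension is. We must then determine what the constrained optimum discards. We obtain three results.

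1. **A characterization of consistency** (Section 3). For convex losses with analytic links, linear probing reaches the Bayes error if and only if the link is a constant plus a nonzero power series with nonnegative coefficients.
2. **A guarantee for inconsistent losses** (Section 4). Every nonincreasing Lipschitz convex margin loss with $\phi'(0)<0$ attains a constant multiple of the Bayes error. The constant depends only on the loss.
3. **A failure of InfoNCE** (Section 5). No such constant exists for InfoNCE. Its minimizers can have probe error $1-\varepsilon$ when the Bayes error is at most $\varepsilon$.

**Remark 1 (Scope).** Both patterns of a pair use the same encoder, and neither its dimension nor its norm is restricted. InfoNCE is taken in the limit of infinitely many negative samples. Our negative results therefore concern the objective itself, and are not caused by limited capacity, data, or optimization.

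**Related work.** Earlier analyses can be grouped by how they treat the semidefinite constraint.

*(A) Attainable scores.* The squared loss leads to a spectral problem and admits linear-probe guarantees (HaoChen et al., 2021). Tosh et al. (2021) obtain near-optimal linear predictors from an accurate pair classifier through landmark features. The sufficiency half of our Theorem 1 builds on these ideas. Li, Wei, Yang, and Ying (2026) prove consistency of contrastive scoring functions for retrieval. Okuno et al. (2019) describe the kernels that shifted inner products can approximate. Nguyen et al. (2023) prove identifiability for simplex-valued embeddings under geometric conditions on the posterior.

*(B) Non-overlapping classes.* When each pattern has a single label, contrastive minimizers can be described explicitly in several settings, and each class collapses to a point (Graf et al., 2021; Awasthi et al., 2022). Our counterexamples rely on overlapping classes.

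*(C) Bounds on supervised surrogates.* Saunshi et al. (2019) and Bao, Nagano, and Nozawa (2022) bound a supervised surrogate loss by the contrastive loss. These bounds do not decide whether a minimizer attains the Bayes error.

*(D) Positivity preservers.* Power series with nonnegative coefficients characterize the functions that preserve positive definiteness entrywise (Schoenberg, 1942; Rudin, 1959; Herz, 1963). Our finite-difference argument comes from this theory. The new step is to show that consistency of a classifier forces the link to preserve positivity.

## 2 Problem setup

Let $(X,Y)$ take values in $\mathcal X\times[K]$, and let $\eta(x)$ be the vector with entries $\eta_k(x)=\Pr(Y=k\mid X=x)$.

**Multi-class classification.** The Bayes error is $R^*=\mathbb E[1-\max_k\eta_k(X)]$. A linear probe on $f:\mathcal X\to\mathbb R^d$ is a classifier
$$h(x)=\arg\max_k\{\langle w_k,f(x)\rangle+c_k\},$$
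with ties resolved in favor of the smallest index. We write $R_{\rm lin}(f)$ for the infimum of $\Pr(h(X)\ne Y)$ over all linear probes on $f$.

**Similarity learning.** Let $(X',Y')$ be an independent copy of $(X,Y)$. Put $T=+1$ if $Y=Y'$, and $T=-1$ otherwise. Then
$$\Pr(T=+1\mid x,x')=S(x,x'):=\langle\eta(x),\eta(x')\rangle .$$
Let $\mathcal Z$ consist of the scores
$$z(x,x')=\langle f(x),f(x')\rangle+b,$$
where $b\in\mathbb R$ and $f$ is square-integrable and of any finite dimension. Concatenating embeddings shows that $\mathcal Z$ is a convex cone. For nonnegative convex functions $\ell(\cdot,\pm1)$ on $\mathbb R$, define
$$R^\ell_{\rm pair}(z)=\mathbb E\,\ell(z(X,X'),T),\qquad \mathrm{Er}^\ell(z)=R^\ell_{\rm pair}(z)-\inf_{\mathcal Z}R^\ell_{\rm pair}.$$

**Links.** The conditional risk and its set of minimizers are
$$C(s,z)=s\,\ell(z,+1)+(1-s)\,\ell(z,-1),\qquad \Lambda(s)=\arg\min_{z\in\mathbb R}C(s,z).$$
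We assume that $\Lambda(s)$ is nonempty and bounded for $0<s<1$. This holds for every nonnegative convex *margin loss* $\ell(z,t)=\phi(tz)$ with $\phi'(0)<0$. When $\Lambda(s)=\{\lambda(s)\}$, we call $\lambda$ the *link*.

**Definition 1.** A loss $\ell$ is *probe-calibrated* if
$$\mathrm{Er}^\ell(z_n)\to0\quad\Longrightarrow\quad R_{\rm lin}(f_n)\to R^*$$
for every $K\ge2$ and every distribution with $\min_k\eta_k(X)>0$ almost surely. Here $f_n$ is the embedding that defines $z_n$.

**Remark 2 (Positive posteriors).** Positivity excludes $S\in\{0,1\}$, where an optimal score may fail to exist or to be unique. It is not assumed in Sections 4 and 5.

## 3 Learning a multi-class classifier with inner product similarity

We now state the characterization. The proofs of all numbered results are in Appendix A.

### 3.1 Connection between the link and downstream classification

Consider the condition
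$$\Lambda(s)=\Big\{a_0+\sum_{j\ge1}a_js^j\Big\},\qquad a_0\in\mathbb R,\quad a_1,a_2,\ldots\ge0\text{ not all zero}.\tag{1}$$

**Theorem 1.**

1. *If $\ell$ is probe-calibrated, then (1) holds on $(0,\frac12)$.*
2. *If (1) holds on $(0,1)$, then $\ell$ is probe-calibrated.*

Neither part assumes that the loss is differentiable or strictly convex. The two parts match whenever the lower half of the link determines its upper half.

**Corollary 1.**

1. *A loss with a real-analytic link on $(0,1)$ is probe-calibrated if and only if (1) holds on $(0,1)$.*
2. *Let $\phi$ be a convex margin loss that is $C^3$ near $0$, with $\phi'(0)<0<\phi''(0)$. It is probe-calibrated if and only if its link is $\lambda(s)=a(2s-1)$ for some $a>0$.*

Ordinary classification needs only the sign of the optimal score to be correct. For the margin losses in part 2, similarity learning needs the score to equal the probability of similarity, up to an affine map.

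### 3.2 Why the condition is necessary

The following example shows the mechanism. Let $X$ be uniform on $\{\pm1\}^2$, and let
$$\eta(x)=\Big(\tfrac{10+x_1x_2}{40},\ \tfrac{10-x_1x_2}{40},\ \tfrac{1+x_1}{8},\ \tfrac{1-x_1}{8},\ \tfrac{1+x_2}{8},\ \tfrac{1-x_2}{8}\Big).$$
The Bayes label is determined by $x_1x_2$. With $u_i=x_ix_i'$,
$$S=\tfrac3{16}+\tfrac1{32}(u_1+u_2)+\tfrac1{800}u_1u_2 .$$
The logistic link is concave on the range of $S$, and the coefficient of $u_1u_2$ in $\lambda(S)$ is negative. An inner product cannot have a negative coefficient there, so the optimal score sets it to zero. The optimal embedding is then a multiple of $(x_1,x_2)$, on which the Bayes rule is an exclusive-or.

To make this general, we use the fact that pairwise supervision depends on $\eta$ only through $S$. Different posteriors with the same $S$ can have their Bayes labels determined by different eigenfunctions of $S$. A consistent embedding must retain all of them.

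A *character* of $\{\pm1\}^n$ is a function $\chi(u)=\prod_{i\in J}u_i$ with $J\subseteq[n]$. We write $\widehat Z(\chi)=2^{-n}\sum_uZ(u)\chi(u)$.

**Lemma 1.** *Let $\ell$ be probe-calibrated, let $n\ge1$, and let $I\subset(0,\frac12)$ be a compact interval. There is $\rho>0$ with the following property. If $s\in I$, all $\theta_\chi\in(0,\rho)$, and*
$$Z(u)\in\Lambda\Big(s+\sum_{\chi\ne1}\theta_\chi\chi(u)\Big)\quad\text{for all }u\in\{\pm1\}^n,$$
*then $\widehat Z(\chi)>0$ for every $\chi\ne1$.*

The model of Bao et al. (2022) has no offset $b$. Removing the offset changes the optimization problem, but the logistic loss remains inconsistent.

**Proposition 1.** *Fix $b=0$. There is a distribution with three patterns, six classes, and positive posteriors for which the logistic risk has a minimizer, and every minimizer satisfies $R_{\rm lin}(f)>R^*$.*

### 3.3 Comparison of common losses

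| Loss | Link | Consistent | Probe error as $\mathrm{Er}^\ell\to0$ |
|---|---|---|---|
| Squared | $2s-1$ | yes | $R^*$ |
| Modified Huber (Zhang, 2004) | $2s-1$ | yes | $R^*$ |
| Hinge | $\operatorname{sign}(2s-1)$ for $s\ne\frac12$ | no | at most $6R^*$ |
| Logistic | $\log\frac s{1-s}$ | no | at most $15R^*$ |
| Exponential | $\frac12\log\frac s{1-s}$ | no | not bounded here |

*Table 1. Consequences of Theorems 1 and 2. Consistency is in the sense of Definition 1.*

Outside margin losses, nonlinear links can be consistent. For example, the loss $\ell(z,+1)=e^{-z}$, $\ell(z,-1)=z+e^{-z}$ has link $-\log(1-s)$.

**Remark 3 (Two classes).** If $K=2$ and $g=\eta_1-\eta_2$, the optimal logistic score is $2\operatorname{artanh}(g(x)g(x'))$. This kernel is positive semidefinite, so the obstruction does not arise for the logistic loss in the binary case.

## 4 Excess risk and sample complexity analysis

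Theorem 1 does not say how much an inconsistent loss can lose. A few large and noisy classes may dominate the pairwise risk, and could in principle distort the embedding of many small and clean classes. We show that this cannot happen for Lipschitz losses.

In this section, $\phi$ is a nonnegative, convex, nonincreasing, and $L$-Lipschitz margin loss with $\phi'(0)<0$. Choose $\varepsilon\in(0,\frac12)$ so small that
$$\gamma:=(1-\theta)\big(\phi(0)-\phi(1)\big)-2L\theta>0,\qquad\text{where }\theta:=1-(1-\varepsilon)^2 .$$
The *confident regions* are $A_k=\{x:\eta_k(x)\ge1-\varepsilon\}$, and their union is $A$. We assume nothing about the distribution outside $A$.

The first step is a dual certificate for the semidefinite constraint.

**Lemma 2.** *There is a bounded symmetric kernel $G$ such that $|G|\le L\theta$ almost everywhere on $A\times A$, and*
$$\mathrm{Er}^\ell(z)\ge R^\ell_{\rm pair}(z)-R^\ell_{\rm pair}(z+U)+\mathbb E[GU]$$
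*for every $z\in\mathcal Z$ and every integrable $U(x,x')$.*

The Lipschitz condition bounds $G$ from above within each confident region. Since $G$ is also positive semidefinite, it is small in absolute value on all confident pairs, whatever their probability.

For $x\in A_j$ and $x'\in A_k$, let $t^*(x,x')=+1$ if $j=k$, and $-1$ otherwise. The set of confident pairs whose score has the wrong sign is
$$W=\{(x,x')\in A\times A:\ t^*(x,x')\,z(x,x')\le0\}.$$

**Lemma 3.** *For every $z\in\mathcal Z$, we have $\Pr((X,X')\in W)\le\mathrm{Er}^\ell(z)/\gamma$.*

Thus the sign of the learned score recovers the Bayes partition of $A$ without pointwise labels. Choosing one landmark per class, in the spirit of Balcan et al. (2008), gives a linear probe.

**Theorem 2.** *For every $K$, every distribution, and every $z\in\mathcal Z$ with embedding $f$,*
$$R_{\rm lin}(f)\le\min\Big\{\frac{R^*}{\varepsilon},\ R^*+\Pr(X\notin A)\Big\}+\sqrt{\frac{K\,\mathrm{Er}^\ell(z)}{\gamma}} .$$
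*The same bound holds when the offset is fixed to zero throughout.*

Taking $\varepsilon=1/6$ for the hinge loss and $\varepsilon=1/15$ for the logistic loss gives, respectively,
$$R_{\rm lin}(f)\le6R^*+\sqrt{12K\,\mathrm{Er}^\ell(z)},\qquad R_{\rm lin}(f)\le15R^*+\sqrt{14K\,\mathrm{Er}^\ell(z)} .$$
If every pattern is confident, both losses are consistent.

**Corollary 2.** *Let $\mathcal F\subset\mathcal Z$ consist of scores bounded by $B$ in absolute value, and let $\mathfrak R_m(\mathcal F)$ be its Rademacher complexity. Let $\hat f$ be the embedding of an empirical risk minimizer on $m$ independent pairs. With probability at least $1-\delta$,*
$$R_{\rm lin}(\hat f)\le\frac{R^*}{\varepsilon}+\sqrt{\frac K\gamma\Big(\inf_{\mathcal F}\mathrm{Er}^\ell+4L\,\mathfrak R_m(\mathcal F)+2LB\sqrt{\tfrac{2\log(2/\delta)}m}\Big)} .$$

**Discussion.** For the hinge loss, both terms of Theorem 2 are tight up to constants.

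For the first term, take many equally likely patterns. Give each pattern posterior mass $p<1/\sqrt2$ on a class of its own, and spread the remaining mass thinly. Then $S<\frac12$ everywhere, so $f=0$ and $b=-1$ are optimal. The ratio $R_{\rm lin}(f)/R^*$ can be made arbitrarily close to $2+\sqrt2$.

For the second term, take deterministic labels with $2r$ classes of mass $p/(2r)$ and one class of mass $1-p$. Merge the $2r$ classes in pairs, and use the score $\pm1$ of the merged partition. Then $\mathrm{Er}^\ell=p^2/r$, while $R_{\rm lin}\ge p/2=\frac12\sqrt{r\,\mathrm{Er}^\ell}$.

## 5 Failure of the InfoNCE loss

With infinitely many negative samples, the InfoNCE risk is, up to a constant (Wang and Isola, 2020),
$$R_{\rm NCE}(z)=\mathbb E\Big[-z(X,X^+)+\log\mathbb E_{X^-}e^{z(X,X^-)}\Big].$$
Here $(X,X^+)$ is a similar pair and $X^-$ follows the marginal distribution. In our setup, a similar pair is $(X,X')$ conditioned on $T=+1$. We also consider the *class-first* sampling of Saunshi et al. (2019), which draws a class and then two independent patterns from it.

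**Theorem 3.** *Let $\varepsilon\in(0,1)$. In each case below, there is a finitely supported distribution on which $R_{\rm NCE}$ attains its minimum over $\mathcal Z$, every minimizer has $R_{\rm lin}(f)\ge1-\varepsilon$, and:*

1. *$R^*\le\varepsilon$, when similar pairs are obtained by conditioning on $T=+1$;*
2. *$R^*\le5/6$, under class-first sampling.*

In the construction, an auxiliary label reveals one coordinate of the pattern. Fitting these labels produces a one-hot encoding of the coordinates. The exponential of this score already contains all their interactions, with at least the weight that the main labels require. Adding features for the main labels therefore cannot reduce the risk.

The optimal embedding is injective, so the failure is specific to linear probing. For small $\varepsilon$, every pattern in part 1 is confident. By Theorem 2, the logistic and hinge losses reach the Bayes error on that same distribution.

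## 6 Conclusion

With many classes and flexible embeddings, the consistency of similarity learning is governed by the link of the loss. For analytic links, the exact condition is (1). The logistic and hinge losses violate it but lose only a constant factor, whereas InfoNCE can lose almost all of the attainable accuracy.

Some cases remain open. Theorem 1 does not settle every loss that satisfies (1) only on $(0,\frac12)$. We have also not treated normalized embeddings or InfoNCE with finitely many negatives.

## A Proofs of Theorems and Lemmas

We use two classical facts.

- **Bernstein's theorem** (Widder, 1941, Chapter IV). If a function and all its derivatives are nonnegative on $(0,R)$, then it equals there a power series about $0$ with nonnegative coefficients.
- **Pringsheim's theorem.** A power series with nonnegative coefficients and finite radius of convergence $R$ has no analytic continuation across the point $R$.

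### A.1 Proof of Lemma 1

*Step 1: posteriors with a common kernel.* Choose an integer $M\ge2^{n+1}$ with $1/(M+2)<\min I$. For each $s\in I$, there is a probability vector
$$\pi=(\alpha,\alpha,\beta,\dots,\beta)\in\mathbb R^{M+2},\qquad \alpha>\beta>0,\qquad\|\pi\|^2=s,$$
which depends continuously on $s$. Choose $\rho$ with $\sqrt\rho<\min\{\beta,\alpha-\beta\}$ throughout $I$.

Fix a character $\chi_0\ne1$. Assign disjoint pairs of classes to the nontrivial characters, giving $(1,2)$ to $\chi_0$. If $\chi$ receives $(i,j)$, put $v_\chi=(e_i-e_j)/\sqrt2$. Let $X$ be uniform on $\{\pm1\}^n$, and define
$$\eta(x)=\pi+\sum_{\chi\ne1}\sqrt{\theta_\chi}\,\chi(x)\,v_\chi .$$
This is a positive probability vector. Its unique largest entry is the first if $\chi_0(x)=1$, and the second otherwise.

The vectors $v_\chi$ are orthonormal and orthogonal to $\pi$. Writing $u$ for the coordinatewise product of $x$ and $x'$, we obtain
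$$S(x,x')=S(u)=s+\sum_{\chi\ne1}\theta_\chi\chi(u).$$
In particular, the pairwise risk does not depend on the choice of $\chi_0$.

*Step 2: invariant minimizers.* Average a score over simultaneous sign changes of $x$ and $x'$. The result lies in $\mathcal Z$ and depends only on $u$. By convexity, its risk is no larger.

The scores in $\mathcal Z$ that depend only on $u$ form the closed cone
$$\mathcal C=\{Z:\widehat Z(\chi)\ge0\text{ for all }\chi\ne1\}.$$
Indeed, such a score has $\widehat Z(\chi)=\|\mathbb E[\chi(X)f(X)]\|^2$ for $\chi\neq1$. Conversely, any $Z\in\mathcal C$ is realized by $f=(\widehat Z(\chi)^{1/2}\chi)_{\chi\ne1}$ and $b=\widehat Z(1)$.

The risk $2^{-n}\sum_uC(S(u),Z(u))$ is convex. It is coercive because each $\Lambda(S(u))$ is nonempty and bounded. It therefore has a minimizer on $\mathcal C$, and every such minimizer has zero excess risk.

*Step 3: no minimizer lies on the boundary.* Suppose that a minimizer has $\widehat Z(\chi_0)=0$ for some $\chi_0\neq1$. Then every affine function of its embedding is orthogonal to $\chi_0$.

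Use the posterior that Step 1 associates with $\chi_0$. If a probe predicted the Bayes label everywhere, the difference $g$ between its first two scores would be nonnegative on $\{\chi_0=1\}$ and negative on $\{\chi_0=-1\}$. This gives $\mathbb E[g\chi_0]>0$, which is impossible. Since $\mathcal X$ is finite, $R_{\rm lin}(f)>R^*$, contradicting calibration.

Thus all minimizers are interior points of $\mathcal C$, and by convexity they are unconstrained minimizers. The set $\prod_u\Lambda(S(u))$ of unconstrained minimizers is convex, meets the interior of $\mathcal C$, and misses its boundary. It is therefore contained in the interior. ∎

### A.2 Proof of Theorem 1

**Part 1.** Lemma 1 with $n=1$ gives $\min\Lambda(s+\theta)>\max\Lambda(s-\theta)$ for all small $\theta>0$, locally uniformly in $s$. Chaining these inequalities gives $\min\Lambda(s')>\max\Lambda(s)$ whenever $0<s<s'<\frac12$.

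Fix any selection $\lambda(s)\in\Lambda(s)$. It is strictly increasing on $(0,\frac12)$, and $\Lambda(s)$ is a singleton wherever $\lambda$ is continuous.

Fix $n\geq1$, a compact interval $I\subset(0,\frac12)$, and a small $h>0$. Apply Lemma 1 with $\theta_\chi=h$ for the $n$ coordinate characters, and let the other $\theta_\chi$ tend to zero. Since $\lambda$ has only countably many discontinuities,
$$2^{-n}\sum_{u}\Big(\prod_iu_i\Big)\,\lambda\Big(s+h\sum_iu_i\Big)\ge0\quad\text{for almost every }s\in I .$$
Integrate against a nonnegative smooth function $g$ supported in $I$, divide by $h^n$, and let $h\to0$. This gives $(-1)^n\int\lambda\,g^{(n)}\ge0$.

Every distributional derivative of $\lambda$ of positive order is therefore a nonnegative measure on $(0,\frac12)$. It follows that $\lambda$ agrees almost everywhere with a smooth function. Being monotone, it agrees with that function everywhere on the interval. Thus $\Lambda$ is single-valued there, and $\lambda^{(n)}\ge0$ for all $n\ge1$.

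Bernstein's theorem applied to $\lambda'$ gives the series in (1). Strict monotonicity shows that some $a_j$ with $j\geq1$ is positive.

**Part 2.** Positivity of the posterior gives $0<S<1$ almost surely. Let $\lambda_N$ be the $N$th partial sum in (1). The score $\lambda_N(S)$ belongs to $\mathcal Z$, with $f=(\sqrt{a_j}\,\eta^{\otimes j})_{1\le j\le N}$ and $b=a_0$.

As $\lambda_N(s)$ increases to $\lambda(s)$, the value $C(s,\lambda_N(s))$ decreases to $C(s,\lambda(s))$. It is bounded by $C(s,a_0)$. Dominated convergence gives
$$\inf_{\mathcal Z}R^\ell_{\rm pair}=\mathbb E\,C(S,\lambda(S)).$$

Suppose that $\mathrm{Er}^\ell(z_n)\to0$. Every subsequence has a further subsequence along which $C(S,z_n)\to C(S,\lambda(S))$ almost surely. Along it, $z_n\to\lambda(S)$ almost surely, because $C(s,\cdot)$ is convex with a unique minimizer. It suffices to prove the conclusion along this subsequence.

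By Fubini's theorem, there is a set $\mathcal X_0$ of probability one, on which $\eta$ is positive, such that
$$z_n(X,x')\to\lambda(S(X,x'))\quad\text{almost surely, for every }x'\in\mathcal X_0.\tag{2}$$

For $x\in\mathcal X_0$, define the Hilbert-space vector $\Phi(x)=(\sqrt{a_j}\,\eta(x)^{\otimes j})_{j\ge1}$. It satisfies $\langle\Phi(x),\Phi(x')\rangle=\lambda(S(x,x'))-a_0$. Choose $j\geq1$ with $a_j>0$. Since
$$\eta_k(x)=\big\langle e_k\otimes\mathbf 1^{\otimes(j-1)},\ \eta(x)^{\otimes j}\big\rangle,$$
we can write $\eta_k(x)=\langle w_k,\Phi(x)\rangle$. After projection, we may assume that $w_k$ lies in the closed span of $\Phi(\mathcal X_0)$.

Each $\eta_k$ is therefore a pointwise limit on $\mathcal X_0$ of finite linear combinations of the functions $\lambda(S(\cdot,x'))-a_0$, with $x'\in\mathcal X_0$. Moreover, $z_n(\cdot,x')$ is affine in $f_n$. By (2), for every $\delta>0$ and all large $n$, there are affine functions $g_1,\dots,g_K$ of $f_n$ with
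$$\Pr\big(\max_k|g_k(X)-\eta_k(X)|>\delta\big)\le\delta .$$
The probe $\arg\max_kg_k$ has error at most $R^*+3\delta$. ∎

### A.3 Proof of Corollary 1

Sufficiency follows from Theorem 1 in both cases. For necessity, Theorem 1 provides a series (1) with radius of convergence $R\ge\frac12$.

In case 1, analyticity shows that the series equals $\lambda$ on $(0,\min\{R,1\})$. If $R<1$, then $\lambda-a_0$ continues the nonconstant part of the series across $R$. This contradicts Pringsheim's theorem.

In case 2, apply the implicit function theorem to $s\phi'(z)=(1-s)\phi'(-z)$ at $(s,z)=(\frac12,0)$. It shows that the link is well defined and $C^2$ near $\frac12$. The symmetry $\Lambda(1-s)=-\Lambda(s)$ gives $\lambda(\frac12)=\lambda''(\frac12)=0$. By (1), $\lambda''$ is nonnegative and nondecreasing on $(0,\frac12)$, so it vanishes there. Hence $\lambda(s)=a(2s-1)$ on $(0,\frac12]$ with $a>0$. Symmetry extends this identity to $(0,1)$. ∎

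### A.4 Proof of Proposition 1

Let $X$ be uniform on $\{1,2,3\}$, and set $v=(-3,1,2)$ and $r=(1,-5,4)$. Taking powers entrywise, we have
$$r^\top\mathbf 1=r^\top v=0,\qquad v^3=7v-6\cdot\mathbf 1,\qquad r^\top v^5=-120 .$$
In particular, the matrix $V=[\mathbf 1,v,v^5]$ is invertible. Let
$$\sigma(z)=\frac1{1+e^{-z}}=\frac12+\frac z4-\frac{z^3}{48}+\frac{z^5}{480}+O(z^7).$$
For small $t>0$, define $Z=t^2vv^\top$ and $S_{ij}=\sigma(Z_{ij})-\frac14$.

We first realize $S$ by a posterior. Write $S=V\Gamma V^\top$ and $D=\operatorname{diag}(1,t,t^5)$. The cubic term of $\sigma$ contributes $O(t^6)$ to the upper-left $2\times2$ block of $\Gamma$ and nothing elsewhere. The remainder contributes $O(t^{14})$. Hence, as $t\to0$,
$$D^{-1}\Gamma D^{-1}\to\operatorname{diag}\big(\tfrac14,\tfrac14,\tfrac1{480}\big).$$
Thus $S$ is positive definite for small $t$, and $\mathbf 1^\top S^{-1}\mathbf 1=(\Gamma^{-1})_{11}\to4$.

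Put $g=(1,-1,1)$ and $S'=S-2\delta^2gg^\top$. For sufficiently small $\delta\in(0,t)$, the matrix
$$\begin{pmatrix}S'&\mathbf 1\\ \mathbf 1^\top&6\end{pmatrix}\tag{3}$$
is positive definite.

Choose a probability vector $p^{(1)}=(\alpha,\alpha,\beta,\beta,\beta,\beta)$ with $\alpha>\beta$ and $\|p^{(1)}\|^2=S'_{11}$. The subspace $\{p\in\mathbb R^6:p_1=p_2\}$ has dimension five. We can therefore choose $p^{(2)}$ and $p^{(3)}$ in it so that $(p^{(1)},p^{(2)},p^{(3)},\mathbf 1)$ has Gram matrix (3). All entries of $S'$ tend to $\frac14$, so all three vectors tend to $(\frac13,\frac13,\frac1{12},\frac1{12},\frac1{12},\frac1{12})$.

For small $t$, the vectors $\eta(i)=p^{(i)}+\delta g_i(e_1-e_2)$ are positive probability vectors with Gram matrix $S$. Their unique Bayes labels are $1,2,1$.

For the logistic loss, $\partial_zC(s,z)=\sigma(z)-s$. Since $\mathbb EZ=0$, every score $z(x,x')=\langle f(x),f(x')\rangle$ satisfies
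$$R^\ell_{\rm pair}(z)-R^\ell_{\rm pair}(Z)\ge\tfrac14\mathbb E[z-Z]=\tfrac14\|\mathbb Ef(X)\|^2\ge0 .$$
By strict convexity, $Z$ is the only optimal score. As $r^\top Zr=0$, every optimal embedding satisfies $5f(2)=f(1)+4f(3)$. A probe that assigns patterns 1 and 3 to class 1 must then assign pattern 2 to class 1 as well. ∎

### A.5 Proof of Lemma 2

On the space $L^1$ of integrable functions of $(X,X')$, define
$$v(U)=\inf_{z\in\mathcal Z}R^\ell_{\rm pair}(z+U).$$
This functional is finite, convex, and $L$-Lipschitz. It therefore has a subgradient $G\in L^\infty$ at zero:
$$v(U)\ge v(0)+\mathbb E[GU]\quad\text{for all }U\in L^1.\tag{4}$$
Exchanging the two arguments of $U$ does not change $v(U)$, so we may take $G$ to be symmetric. The inequality in the lemma follows from (4) and $R^\ell_{\rm pair}(z+U)\ge v(U)$. It remains to bound $G$.

Let $r$ be a bounded function. Adding $r(x)r(x')$ to a score keeps it in $\mathcal Z$, so $v(-r\otimes r)\le v(0)$. By (4),
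$$\mathbb E[G(X,X')r(X)r(X')]\ge0 .\tag{5}$$

Since $\phi$ is nonincreasing and $L$-Lipschitz, we have $C(s,z+1)\le C(s,z)+L(1-s)$. For every measurable set $E$ of pairs, (4) now gives
$$\mathbb E[G\mathbf 1_E]\le v(\mathbf 1_E)-v(0)\le L\,\mathbb E[(1-S)\mathbf 1_E].$$
Thus $G\le L(1-S)$ almost everywhere. On $A_k\times A_k$ we have $S\ge(1-\varepsilon)^2$, and hence $G\le L\theta$.

Take measurable sets $B\subseteq A_j$ and $B'\subseteq A_k$, where $j=k$ is allowed. The Cauchy–Schwarz inequality for the form (5) gives
$$\big|\mathbb E[G\mathbf 1_{B\times B'}]\big|\le\sqrt{\mathbb E[G\mathbf 1_{B\times B}]\ \mathbb E[G\mathbf 1_{B'\times B'}]}\le L\theta\Pr(B)\Pr(B').$$
The signed measures with densities $L\theta\pm G$ are therefore nonnegative on rectangles in $A_j\times A_k$. By the monotone class theorem, they are nonnegative on all its measurable subsets. Hence $|G|\le L\theta$ almost everywhere on $A\times A$. ∎

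### A.6 Proof of Lemma 3

Apply Lemma 2 with $U=t^*\mathbf 1_W$. On a pair in $W$, this raises the margin $m=t^*z\le0$ by one.

Both labels of a confident pair equal their Bayes labels with probability at least $1-\theta$. Hence $p:=\Pr(T=t^*\mid x,x')\ge1-\theta$. The conditional risk decreases by
$$p\big(\phi(m)-\phi(m+1)\big)-(1-p)\big(\phi(-m-1)-\phi(-m)\big).$$
By convexity and the Lipschitz condition, this is at least $(1-\theta)(\phi(0)-\phi(1))-L\theta$. Since $\mathbb E[GU]\ge-L\theta\Pr(W)$, we obtain $\mathrm{Er}^\ell(z)\ge\gamma\Pr(W)$. ∎

### A.7 Proofs of Theorem 2 and Corollary 2

Let $w_k=\Pr((X,X')\in W,\ X'\in A_k)$ and $J=\{k:\Pr(A_k)>\sqrt{w_k}\}$. For each $k\in J$, averaging over $A_k$ provides a landmark $x_k\in A_k$ with
$$\Pr((X,x_k)\in W)\le w_k/\Pr(A_k)\le\sqrt{w_k}.$$
Let $h$ be the linear probe whose $k$th score is $z(x,x_k)$ for $k\in J$, and zero otherwise.

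Suppose that $x\in A_k$ for some $k\in J$, and that $(x,x_j)\notin W$ for every $j\in J$. Then the $k$th score is the only positive score, so $h(x)$ is the Bayes label. The remaining points of $A$ have probability at most
$$\sum_{k\notin J}\Pr(A_k)+\sum_{k\in J}\sqrt{w_k}\le\sum_{k=1}^K\sqrt{w_k}\le\sqrt{K\Pr(W)} .$$
By Lemma 3,
$$\Pr(h(X)\ne Y)\le\mathbb E\big[(1-\max_k\eta_k)\mathbf 1_A\big]+\Pr(X\notin A)+\sqrt{K\,\mathrm{Er}^\ell(z)/\gamma}.$$
The first term is at most $R^*$. The first two terms together are at most $R^*/\varepsilon$, because $1-\max_k\eta_k>\varepsilon$ outside $A$. No step of Sections A.5–A.7 changes the offset, so the proof also covers $b=0$. This proves Theorem 2.

For Corollary 2, the losses of the scores in $\mathcal F$ lie in an interval of length at most $2LB$. The Rademacher bound and the contraction lemma (Mohri et al., 2018) show that, with probability at least $1-\delta$, the empirical and population risks differ uniformly by at most
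$$2L\,\mathfrak R_m(\mathcal F)+2LB\sqrt{\log(2/\delta)/(2m)} .$$
The risk of the empirical minimizer exceeds the infimum over $\mathcal F$ by at most twice this amount. Substituting in Theorem 2 completes the proof. ∎

### A.8 Proof of Theorem 3

*Step 1: the distribution.* Let $X$ be uniform on $\mathbb Z_q^n$. Let $y:\mathbb Z_q^n\to\mathbb Z_N$ be such that $y(X)$ is uniform and independent of each single coordinate $X_i$. We choose $y$ in Step 3.

There are $N$ main classes, and auxiliary classes $(i,a,j)\in[n]\times\mathbb Z_q\times[J]$. Given $x$, the label is $y(x)$ with probability $c$. Otherwise it is $(i,x_i,j)$, with $i$ and $j$ uniform. Thus $R^*\le1-c$.

Let $e(x)\in\{0,1\}^{nq}$ be the one-hot encoding of the coordinates of $x$. Relative to independent patterns, a similar pair has density $S/\mathbb ES$ under conditioning on $T=+1$. Under class-first sampling, its density is $\sum_k\eta_k(x)\eta_k(x')/\Pr(Y=k)$. In both cases the density equals
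$$\bar S(x,x')=wN\,\mathbf 1\{y(x)=y(x')\}+\mu q\,\langle e(x),e(x')\rangle,\qquad\mu=\frac{1-w}n .$$
The weight $w$ is given by
$$\frac w{1-w}=\frac{c^2nJq}{(1-c)^2N}\quad\text{under conditioning},\qquad w=c\quad\text{under class-first sampling}.$$
Both marginals of a similar pair are uniform.

*Step 2: the minimizers when $w\le\mu^n$.* Identify kernels with operators on $L^2$ of the uniform distribution. For $I\subseteq[n]$, the kernels
$$\Pi_I=\prod_{i\in I}\big(q\,\mathbf 1\{x_i=x_i'\}-1\big)$$
are mutually orthogonal projections that sum to the identity. The kernel $\Pi_y=N\mathbf 1\{y(x)=y(x')\}-1$ projects onto the centered functions of $y$. The independence assumption on $y$ gives $\Pi_y\preceq\sum_{|I|\ge2}\Pi_I$. In this notation,
$$\bar S=\Pi_\emptyset+\mu\sum_i\Pi_{\{i\}}+w\Pi_y.$$

Put $\tau=\log(1+\mu q/(1-\mu))$ and $z^*=\tau\langle e(x),e(x')\rangle$. Then
$$P:=(1-\mu)^ne^{z^*}=\sum_I\mu^{|I|}\Pi_I$$
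has positive entries and row means equal to one. Since $w\le\mu^n$,
$$G:=P-\bar S=\sum_{|I|\ge2}\mu^{|I|}\Pi_I-w\Pi_y\succeq0 .$$
The operator $G$ annihilates constants and functions of one coordinate, so $\mathbb EG=\mathbb E[Gz^*]=0$. For every $z\in\mathcal Z$, Jensen's inequality gives
$$\begin{aligned}R_{\rm NCE}(z)-R_{\rm NCE}(z^*)&=-\mathbb E[\bar S(z-z^*)]+\mathbb E_X\log\mathbb E_{X'}[Pe^{z-z^*}]\\&\ge\mathbb E[G(z-z^*)]=\mathbb E[Gz]\ge0 .\end{aligned}$$
Hence $z^*$ is a minimizer.

For any minimizer $z$, equality in Jensen's inequality forces $z-z^*$ to depend only on $x$. Being symmetric, this difference is constant. Therefore
$$\|f(x)-f(x')\|^2=\tau\|e(x)-e(x')\|^2,$$
so $f$ is an affine image of $e$. Every probe on $f$ is a probe on $e$.

*Step 3: a labeling that no probe predicts.* Suppose that $\mathbb Z_q^n$ is divided into $B$ cells of equal size. Suppose also that each cell is divided into $N$ equal parts, indexed by $\mathbb Z_N$, and that each coordinate has the same distribution on all parts of a cell.

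Choose an independent uniform shift in $\mathbb Z_N$ for each cell. Let $y(x)$ be the index of the part containing $x$ plus the shift of its cell. Every outcome satisfies the assumption of Step 1.

For a fixed $h:\mathbb Z_q^n\to\mathbb Z_N$, the agreement $\Pr_X(h(X)=y(X))$ is an average of $B$ independent variables in $[0,1]$, each with mean $1/N$. By Hoeffding's inequality, it exceeds $1/N+\varepsilon/3$ with probability at most $\exp(-2\varepsilon^2B/9)$.

An $N$-class probe on $e$ is determined by the signs of at most $q^nN^2/2$ linear forms in $N(nq+1)$ parameters. Any $m$ linear forms on $\mathbb R^p$ have at most $(2m+1)^p$ sign patterns, including patterns with zeros. Consequently, if
$$2\varepsilon^2B/9>N(nq+1)\log(q^nN^2+1),\tag{6}$$
some choice of shifts makes the agreement at most $1/N+\varepsilon/3$ for all these probes.

Deleting the auxiliary scores of a probe cannot reduce its agreement with $y$. Also, each auxiliary class has posterior probability at most $(1-c)/(nJ)$. Thus every probe on $e$ has accuracy at most
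$$\frac1N+\frac\varepsilon3+\frac{1-c}{nJ}.\tag{7}$$

*Step 4: the parameters.* For part 1, take $n=5$, $c=1-\varepsilon$, and $J=1$. Let $M=\lceil5\cdot10^5/\varepsilon^2\rceil$, let $q$ be a large multiple of $M$, and put $N=Mq$. Then
$$w\le\frac5{\varepsilon^2M}\le10^{-5}\le\mu^5 .$$
Use the $q^4$ lines $\{x+t(1,\dots,1):t\in\mathbb Z_q\}$ as parts, with $N$ lines in each cell. Every coordinate is uniform on every line. We have $B=q^3/M$, while the right-hand side of (6) is $O(q^2\log q)$ for fixed $\varepsilon$. Hence (6) holds for large $q$, and (7) is at most $\varepsilon$.

For part 2, take $n=2$, $c=1/6$, and $N=J=\lceil3/\varepsilon\rceil$. Let $q$ be a large multiple of $N$. Then
$$w=\frac{24}{144}\le\frac{25}{144}=\mu^2 .$$
Use $N\times N$ squares as cells, and divide each square according to $x_1+x_2\bmod N$. We have $B=q^2/N^2$, while the right-hand side of (6) is $O(q\log q)$. Again (6) holds for large $q$, and (7) is at most $\varepsilon$. ∎
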